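# NEXR: A Tight Quadratic Law for Reward-Blind Exploration with Symmetric Convex Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Many exploration methods, DEXR among them, let the rewards seen so far steer the collection of data. We determine how much this can help in the worst case when the reward lies in a bounded convex class that is symmetric about zero and is observed with Gaussian noise.

Suppose that some learner finds an $\epsilon$-optimal policy for every reward in the class within $T$ episodes. If the dynamics are known, then $O(T^2)$ episodes, collected without looking at any reward, determine the difference in value between every two policies to within $16\epsilon$. The constant depends only on the reward bound and the confidence. If the dynamics are only known to lie in a finite class $\mathcal P$ on which the learner succeeds, $O(T^2+T\log|\mathcal P|)$ episodes suffice. The explorer is obtained by feeding the given learner white noise in place of its rewards.

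The exponent two is optimal, already for bandits. The gap becomes exponential if we drop symmetry, convexity or the dependence on $\mathcal P$. Our results concern sample complexity and not running time.

## 1 Introduction

A reinforcement learning (RL) agent can decide where to collect data in two ways. It can follow a signal unrelated to the task, such as novelty, and learn the task afterwards. Or it can close the loop, so that what it has learned about the reward decides what it tries next. The first design needs no balance between intrinsic and extrinsic reward. The second promises to spend samples where they matter.

DEXR (Anonymous, n.d.) argues for closing the loop. Its exploitation policy carries the agent to a promising region, and a curious policy takes over from there. In experiments it beats a decoupled agent (Schäfer et al., 2021), whose exploitation policy has no influence on the data. Its theory does not explain this advantage: the analysis measures progress only in episodes whose exploitation phase is empty.

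The two designs have been compared in particular models, such as tabular and linear ones, by computing the sample complexity of each. For most reward classes neither complexity is known, so a general comparison has to be a reduction. We ask: *How much faster can an agent learn because the **reward guides its exploration**?*

For arbitrary reward classes the gain can be exponential (Pacchiano et al., 2023; Hanneke & Wang, 2025). However, an agent that knows little about its task usually assumes only that the reward lies in a norm ball. Examples are linear functions under any norm constraint, balls of kernel spaces, bounded Lipschitz functions, and infinite-width two-layer networks of bounded path norm. All of these are convex and symmetric. We answer the question for bounded classes of this kind under Gaussian reward noise.

**Our contributions**

- We give a reduction, NEXR (**N**oise-driven **EX**plo**R**ation), from any learner that uses $T$ episodes to a reward-blind explorer. For a fixed reward bound and a finite dynamics class $\mathcal P$, it uses $O(T^2+T\log|\mathcal P|)$ episodes and loses a constant factor in accuracy. No dimension, covering number, or number of states or actions appears.
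- The reduction delivers more than it is given. The learner finds one good policy, while NEXR compares all policies. In bandits, if $d/\epsilon^2$ adaptive pulls find an $\epsilon$-optimal arm, then $O(d^2/\epsilon^2)$ non-adaptive pulls estimate every arm to within $32\epsilon$.
- We prove a matching quadratic lower bound, which holds against any constant loss in accuracy. We also show that symmetry, convexity and some dependence on $\mathcal P$ are each necessary.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes NEXR, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Works

Reward-free exploration learns the dynamics and is then handed the reward function (Jin et al., 2020; Wagenmaker et al., 2022; J. Chen et al., 2022; F. Chen et al., 2022). Here the reward must itself be estimated from blindly collected samples, as in the tabular work of Zhang et al. (2020). Those authors and J. Chen et al. (2022) explore by running a particular optimistic algorithm on the zero reward. We apply the same idea to an arbitrary learner. Examining a learner under a fixed reference model is also how the lower bounds of Foster et al. (2021) are proved.

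Non-adaptive data collection has been studied for linear contextual bandits (Zanette et al., 2021) and for general classes (Pacchiano et al., 2023). The general bounds involve the log-cardinality of the class together with its eluder dimension or the number of actions. These quantities can be far larger than $T$.

The closest results concern bandit learnability. Hanneke & Wang (2025) and F. Chen et al. (2024) observe that a learner with $T$ samples yields a way to guess a good action, with no data, with probability $e^{-O(T)}$. Our Lemma B.2 is this observation. Used directly, it gives a non-adaptive learner of cost exponential in $T$. For convex classes, F. Chen et al. (2024) also determine the sample complexity up to a square, using an adaptive algorithm. We show that under symmetry a square is attained with no adaptivity, and for estimating all values at once. For linear bandits, Maiti et al. (2026) obtain a polynomial gain from adaptivity by way of norm estimation. Our lower bound uses norm estimation in a similar role.

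For noiseless observations and deterministic methods, adaptivity gains at most a factor of two in error for linear problems on symmetric convex classes (Gal & Micchelli, 1980; see Novak, 1996). That argument also runs the method on the zero input. It does not carry over to randomized methods (see Krieg et al., 2025), and our theorem can be read as a counterpart for noisy optimization.

Our estimator combines two known tools. One is the duality behind linear estimation over convex sets (Donoho, 1994). The other is fitting a model to robust mean estimates, used for linear and kernel bandits by Camilleri et al. (2021). The main new step is Lemma B.3, which shows that $e^{O(T)}$ linear statistics control the whole class.

## 3 Preliminaries

We consider episodic MDPs with finite, arbitrarily large state and action spaces, horizon $H$, and a fixed initial state. The transition operator $P$ belongs to a known finite class $\mathcal P$. Known dynamics is the case $|\mathcal P|=1$, and a bandit is the case $H=1$.

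A reward function is $r=(r_h)_{h\le H}$ with $r_h:\mathcal S\times\mathcal A\to\mathbb R$. For a trajectory $\tau$, write $r(\tau)=(r_h(s_h,a_h))_{h\le H}\in\mathbb R^H$. At step $h$ the environment emits $y_h=r_h(s_h,a_h)+\xi_h$, with independent $\xi_h\sim N(0,1)$.

Policies may be randomized and history dependent. The value of a policy and the *span* of a reward are
$$V_P^\pi(r)=\mathbb E^{P,\pi}\sum_{h=1}^H r_h(s_h,a_h),\qquad \mathrm{sp}_P(r)=\max_{\pi,\pi'}\big(V_P^\pi(r)-V_P^{\pi'}(r)\big).$$
The span is a seminorm. If $\mathrm{sp}_P(\hat r-r)\le\eta$, then every $\epsilon$-optimal policy for $\hat r$ is $(\epsilon+\eta)$-optimal for $r$. A trajectory is *feasible* if it can occur under some $P\in\mathcal P$.

**Assumption 3.1.** The reward belongs to a known compact convex set $\mathcal R$ with $\mathcal R=-\mathcal R$. For some $B\ge1$, the Euclidean norm satisfies $|r(\tau)|\le B$ for all $r\in\mathcal R$ and all feasible $\tau$.

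We can take $B=1$ if $\sum_h|r_h|\le1$, and $B=\sqrt H$ if $|r_h|\le1$. Adding a known constant to all rewards changes nothing, so convex classes of $[0,1]$-valued rewards closed under $r\mapsto1-r$ are covered.

**Definition 3.2.** A *$(T,\epsilon)$-learner* interacts for $T\ge1$ episodes and, for every $(P,r)\in\mathcal P\times\mathcal R$, returns an $\epsilon$-optimal policy with probability at least $2/3$. It may use each reward as soon as it is emitted. We take it to be defined on all histories.

**Definition 3.3.** A *blind learner* first collects episodes while storing their rewards unread. It then reads those rewards. It may play further episodes, whose rewards it never sees, and finally returns a policy.

For a law $\mu$ on trajectories and $\mathbb R^H$-valued functions $w,g$ of the trajectory, let
$$\langle w,g\rangle_\mu=\mathbb E_{\tau\sim\mu}[w(\tau)\cdot g(\tau)],\qquad \|g\|_\mu^2=\langle g,g\rangle_\mu .$$
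We write $D(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$ for the squared Hellinger distance.

## 4 Noise-Driven Exploration

Fix a $(T,\epsilon)$-learner $\mathfrak A$. A *noise run* executes $\mathfrak A$ for $T$ episodes and hands it independent $N(0,1)$ numbers in place of its rewards. Let $\pi_k$ be the policy it follows in episode $k$, with the fake rewards of that episode counted as internal randomness. Then $\pi_k$ is a function of the random seed and the earlier transcript.

Let $b\in(0,B]$ satisfy
$$|g(\tau)|\le b\quad\text{for all feasible }\tau\text{ and all }g\in\mathcal R\text{ with }\min_{P\in\mathcal P}\mathrm{sp}_P(g)\le8\epsilon.\tag{1}$$
The choice $b=B$ is always allowed. For a confidence level $\delta\in(0,1)$, set
$$\lambda=64\epsilon\sqrt T,\qquad \gamma=\tfrac{16}{81}e^{-2b^2T},\qquad M=\Big\lfloor\Big(\frac{\lambda b}{\epsilon\gamma}\Big)^2\Big\rfloor+1,$$
$$\Lambda=\ln\frac{3|\mathcal P|}{\delta},\qquad m=\lceil2^{14}B^2T\rceil,\qquad J=\lceil128(\Lambda+\ln M)\rceil .$$
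Note that $\ln M=O(1+b^2T)$.

We say that a trajectory law $\mu$ *covers* $P$ if
$$\mathrm{sp}_P(g)\le2\epsilon+\lambda\|g\|_\mu\qquad\text{for all }g\in\mathcal R.\tag{2}$$
For each $P\in\mathcal P$ that $\mu$ covers, Lemma B.3 supplies at most $M$ test functions $w$. Let $W(\mu)$ be the union of these sets. It is determined without reference to any observed reward.

**Algorithm 1** NEXR

**Require:** learner $\mathfrak A$, classes $\mathcal P$ and $\mathcal R$, confidence $\delta$.

1. Perform $\lceil1152\Lambda\rceil$ noise runs in the environment. Let $\tilde P\in\mathcal P$ maximize the likelihood of their transitions.
2. Define the exploration policy $q$: simulate a fresh noise run in $\tilde P$, draw $k$ uniformly from $\{1,\dots,T\}$, and play $\pi_k$.
3. Execute $q$ in the environment for $Jm$ episodes, storing the rewards unread.
4. Let $\hat P\in\mathcal P$ maximize the likelihood of these transitions. Let $\mu$ be the trajectory law of $q$ under $\hat P$.
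5. Read the rewards and split the episodes into $J$ groups of size $m$. For $w\in W(\mu)$, let $z(w)$ be the median of the $J$ group averages of $w(\tau)\cdot y$.
6. Return $\hat r\in\arg\min_{r'\in\mathcal R}\max_{w\in W(\mu)}|\langle w,r'\rangle_\mu-z(w)|$, or $\hat r=0$ if $W(\mu)$ is empty.

With known dynamics, the episodes of line 1 and both likelihood fits are unnecessary.

**Design Choice: Noise as the intrinsic reward.** A correct learner that sees only noise must rule out every reward under which some policies are much better than others. It therefore visits places where any such reward would show. Its behavior on noise is an exploration strategy for the whole class, and it needs no added novelty model or exploration factor.

**Design Choice: Matching a finite set of moments.** The class $\mathcal R$ may be rich enough to overfit any sample of size polynomial in $T$, so we do not use least squares. Convexity lets us estimate any one difference of values from $O(T)$ episodes by a weighted average of rewards. The learner's outputs on noise then select $e^{O(T)}$ differences that control all the others. A union bound over them costs the second factor of $T$.

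## 5 Results

### 5.1 The quadratic law

**Theorem 5.1.** *Suppose that Assumption 3.1 holds, $\mathcal P$ is finite, and a $(T,\epsilon)$-learner exists. Then NEXR collects*
$$N=O\Big(B^2T\Big(b^2T+\ln\frac{3|\mathcal P|}{\delta}\Big)\Big)$$
*episodes without reading any reward. For every $(P,r)\in\mathcal P\times\mathcal R$, with probability at least $1-\delta$, its output satisfies*
$$\mathrm{sp}_P(\hat r-r)\le16\epsilon .$$
*The constant in $O(\cdot)$ is absolute.*

For $B=1$, known dynamics and constant $\delta$, this is $N=O(T^2)$ for every horizon. The estimate can be turned into a policy with no further reward feedback.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, the following hold.*

1. *If the dynamics are known, an optimal policy for $\hat r$ is $16\epsilon$-optimal with probability at least $1-\delta$.*
2. *In general, a blind learner with $N+T$ episodes returns a $17\epsilon$-optimal policy with probability at least $\frac23(1-\delta)$.*
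3. *Let $|r_h|\le1$ on $\mathcal R$ and take $B=\sqrt H$. Suppose that for all $P,P'\in\mathcal P$ and $r\in\mathcal R$, the function $\big((P_h-P'_h)V_{h+1}\big)_{h\le H}$ lies in $\kappa\mathcal R$, where $V$ is the optimal value function of $(P',r)$. Run NEXR with $J$ multiplied by $H^2$. Then the greedy optimal policy of $(\hat P,\hat r)$ is $(17+2\kappa)\epsilon$-optimal with probability at least $1-\delta$.*

In part 3 the exploitation policy never acts during training, as in a decoupled agent. Its condition says that model errors look like rewards. It holds with $\kappa=2H$ for linear MDPs with common features when $\mathcal R$ consists of all linear rewards bounded by one.

For bandits, the parameter $b$ preserves the usual dependence on $\epsilon$.

**Corollary 5.3.** *Let $\mathcal R\subseteq[-1,1]^{\mathcal A}$ be a closed, symmetric, convex class of bandits with unit Gaussian noise, and let $\epsilon\le1\le d$. If a $(T,\epsilon)$-learner exists with $T\le d/\epsilon^2$, then*
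$$O\big(d\,(d+\ln(1/\delta))/\epsilon^2\big)$$
*non-adaptive pulls yield $\hat r$ with $\max_a|\hat r(a)-r(a)|\le32\epsilon$, with probability at least $1-\delta$.*

### 5.2 Limits of the law

**Theorem 5.4.** *For every $C\ge1$ there are $c_1,c_2>0$ with the following property. For every integer $d\ge4$ and every $0<\epsilon\le1/(4C)$, there is a closed, symmetric, convex class of bandits with rewards in $[-1,1]$ such that:*

- *a $(T,\epsilon)$-learner exists with $T\le c_1d/\epsilon^2$;*
- *every blind learner that returns a $C\epsilon$-optimal policy with probability at least $1/2$ for every reward needs at least $c_2d^2/\epsilon^2$ pulls.*

Thus Corollary 5.3 is tight up to constants at constant confidence. Taking $\epsilon$ constant shows that the $T^2$ term of Theorem 5.1 is tight too. Both conclusions hold even if we ask only for one good policy.

**Theorem 5.5.** *Let $n\ge16$ be even. In each case below there are classes $\mathcal P,\mathcal R$, with rewards in $[-1,1]$, and an $\epsilon>0$ such that an $(O(n^5\log n),\epsilon)$-learner exists. Yet every blind learner that returns an $(n\epsilon/4)$-optimal policy with probability at least $1/2$ on all of $\mathcal P\times\mathcal R$ needs more than $2^{n/2}/8$ episodes.*

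1. *The dynamics are known, and $\mathcal R$ is convex but not symmetric.*
2. *The dynamics are known, and $\mathcal R$ is symmetric and star-shaped but not convex.*
3. *Assumption 3.1 holds, but the dynamics are unknown and $\ln|\mathcal P|$ is exponential in $n$.*

The first two cases are variants of the tree examples of Pacchiano et al. (2023) and Hanneke & Wang (2025). They use dense rewards, which pay for each correct step along a hidden path, and a learner succeeds by extending rewarding prefixes. Half the difference of two such rewards vanishes along their common prefix and is therefore sparse. Symmetry and convexity together put these sparse tasks into the class.

## 6 Conclusion & Discussion

With known dynamics and bounded symmetric convex rewards under Gaussian noise, letting the reward guide exploration can reduce the worst-case sample complexity to its square root, and no further, up to constant factors in cost and accuracy. A finite class of unknown dynamics adds a term of order $T\log|\mathcal P|$.

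This locates the possible advantage of methods like DEXR. With known dynamics, an exponential worst-case saving requires a prior on rewards that is destroyed by taking signed mixtures of tasks, such as the promise that partial progress is rewarded.

Our comparison is between worst cases over a class. It does not limit gains on an individual easy task or in cumulative regret. NEXR is not computationally efficient. We do not know the best accuracy factor, or whether the linear dependence on $\log|\mathcal P|$ is optimal.

## References

Anonymous. DEXR: A unified approach towards environment agnostic exploration. Manuscript under double-blind review, n.d.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

F. Chen, S. Mei, and Y. Bai. Unified algorithms for RL with decision-estimation coefficients: PAC, reward-free, preference-based learning, and beyond. arXiv:2209.11745, 2022.

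F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.

J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, and A. Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. *NeurIPS*, 2022.

D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

S. Gal and C. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis*, 1980.

S. Hanneke and K. Wang. A complete characterization of learnability for stochastic noisy bandits. *ALT*, 2025.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

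D. Krieg, E. Novak, and M. Ullrich. On the power of adaption and randomization. *Forum of Mathematics, Sigma*, 2025.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. Preprint, 2026.

E. Novak. On the power of adaption. *Journal of Complexity*, 1996.

A. Pacchiano, J. Lee, and E. Brunskill. Experiment planning with function approximation. *NeurIPS*, 2023.

L. Schäfer, F. Christianos, J. Hanna, and S. Albrecht. Decoupling exploration and exploitation in reinforcement learning. *ICML Workshop on Unsupervised RL*, 2021.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.

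A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

X. Zhang, Y. Ma, and A. Singla. Task-agnostic exploration in reinforcement learning. *NeurIPS*, 2020.

## A Environments for the Lower Bounds

### A.1 Proof of Theorem 5.4

Let $\alpha=4C\epsilon\le1$ and $\rho=1/(4C)$, so that $\alpha\rho=\epsilon$. For $u,x\in\{0,1\}^d$, let $\chi_u(x)=(-1)^{u\cdot x}$. The parameter is $\theta=(\theta_{j,x})$, indexed by a block $j\in[d]$ and a string $x\in\{0,1\}^d$, subject to $\|\theta\|_1\le1$. There are three kinds of arms:

- a null arm with reward $0$;
- prize arms $(j,x)$ with reward $\alpha\theta_{j,x}$;
- probe arms $(j,u)$ with reward $\alpha\rho\sum_x\theta_{j,x}\chi_u(x)$.

The class is a linear image of the $\ell_1$ ball, so it is compact, symmetric and convex.

**A guided learner.** Call the average of $\lceil\alpha^{-2}\rceil$ pulls of an arm, divided by $\alpha$, an *observation*. Its noise has variance at most one. In these units it suffices to find a $\rho$-optimal arm from $O(d)$ observations. Constants below depend on $\rho$.

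Call block $j$ *light* if $\|\theta_j\|_2\le\rho/2$. At most $2/\rho$ blocks are not light. The product of two observations of the same uniformly random probe in block $j$ has mean $\rho^2\|\theta_j\|_2^2$, by Parseval's identity, and second moment at most $4$. A median of means therefore gives a test with $O(i)$ observations that accepts when $\|\theta_j\|_2>\rho$ and rejects a light block, each with error at most $20^{-i}$.

Apply tests $i=1,\dots,\lceil\log_2d\rceil$ to each block with fresh samples, and discard a block at its first rejection. A light block costs $O(1)$ observations in expectation, and any other block costs $O(\log^2d)$. The expected total is $O(d)$. Abort if the cost exceeds $20$ times this bound or if more than $2/\rho$ blocks survive.

Let $\theta_{\max}$ be the largest coordinate of $\theta$. The cost limit is exceeded with probability at most $1/20$. Some light block survives with probability at most $1/100$. If $\theta_{\max}>\rho$, a fixed block attaining it is discarded with probability at most $1/19$.

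In each surviving block, take observations $y$ of $O(d)$ uniformly random probes $u$. The variable $y\chi_u(x)/\rho$ has mean $\theta_{j,x}$ and is $O(1)$-sub-Gaussian. By a union bound, with probability at least $19/20$ the averages estimate all coordinates of all surviving blocks to within $\rho/2$.

Return the prize with the largest estimate if that estimate is at least $\rho/2$, and the null arm otherwise. Outside the failure events, whose probabilities sum to less than $1/3$, the returned arm has value at least $\max(0,\theta_{\max}-\rho)$. The optimal value is at most $\max(\rho,\theta_{\max})$, so the arm is $\rho$-optimal.

**Blind learners.** Let $\theta$ be the unit vector at a uniformly random $(j,x)$. The correct prize pays $\alpha$, and all other arms pay at most $\alpha/4$. Since $C\epsilon=\alpha/4$, a $C\epsilon$-optimal policy plays the correct prize with probability at least $2/3$, and so identifies $x$.

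The $N$ arms whose rewards are read are chosen independently of $(j,x)$. On average at most $N/d$ of them lie in block $j$. Each of these has Kullback–Leibler divergence at most $\alpha^2/2$ from pure noise, and the others are pure noise. Given $j$ and the chosen arms, the mutual information between $x$ and the rewards is therefore at most $\alpha^2N/(2d)$. Fano's inequality gives
$$\frac12\le\frac{\alpha^2N/(2d)+\ln2}{d\ln2}.$$
For $d\ge4$, this implies $N\ge d^2\ln2/(2\alpha^2)$. □

### A.2 Proof of Theorem 5.5

For $a,x\in\{0,1\}^n$, let $L(a,x)$ be the length of their common prefix.

**Lemma A.1.** *Let $x$ be uniform, and let $a^1,\dots,a^N$ be independent of $x$, with $N\le2^{n/2}/8$. Suppose that a distribution $\pi$ on strings is computed from these strings, the numbers $L(a^t,x)$, and randomness independent of $x$. Then $\mathbb E_{a\sim\pi}L(a,x)\ge3n/4$ has probability at most $3/8$.*

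*Proof.* With probability at least $7/8$, no $a^t$ agrees with $x$ on the first $n/2$ bits. On this event, the second half of $x$ is uniform given the first half and $\pi$. The conditional mean of $\mathbb E_{a\sim\pi}(L(a,x)-n/2)_+$ is then at most $1$. By Markov's inequality, this quantity reaches $n/4$ with probability at most $4/n\le1/4$. □

**Cases 1 and 2.** Take $H=n$, two actions and $\epsilon=1$. The state is the string of past actions. For a sub-probability measure $\nu$ on $\{0,1\}^n$, let the reward at step $h$ be $\nu\{x:x_{1:h}=a_{1:h}\}$. Let $\mathcal D$ be the set of these rewards. Case 1 uses $\mathcal D$, and case 2 uses $\mathcal D\cup(-\mathcal D)$.

The guided learner is the heavy-prefix search of Kushilevitz & Mansour (1993). Let $\eta=1/(6n)$. Starting from the root, estimate the rewards of both children of every kept prefix to within $\eta$. Keep a child if its estimate has absolute value at least $2\eta$.

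If all estimates are accurate, each level keeps at most $1/\eta$ prefixes; abort if this limit is exceeded. A discarded prefix and all its descendants have absolute reward below $3\eta$. Using the estimates on kept prefixes and zero elsewhere gives error at most $3\eta$ at every step. The best path for these estimates is thus $6\eta n=1$-optimal. There are $O(n^2)$ estimates, and $O(n^2\log n)$ episodes for each make them all accurate with probability at least $2/3$.

For the lower bound, let $\nu$ be the point mass at a uniform $x$. Path $a$ then has value $L(a,x)$. The transitions reveal nothing about $x$, so Lemma A.1 applies to every blind learner.

**Case 3.** Take $H=2$, $\epsilon=1/n$, actions $\{0,1\}^n$, and $2^{n+1}$ states at the second step. A model is given by a string $x$ and a set $G$ containing half of these states. The first action $a$ leads to a uniform state of $G$ with probability $L(a,x)/n$, and to a uniform state of its complement otherwise. Let $\mathcal R$ consist of all rewards with $r_1=0$ and $r_2$ a $[-1,1]$-valued function of the state.

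The value of $a$ has the form $v_0+v_1L(a,x)/n$. Start from any string. For $i=1,\dots,n$, estimate to within $\epsilon/(2n)$ the values of the current string and of the string with bit $i$ flipped, and keep the better one.

- If $v_1>\epsilon$, this recovers $x$ bit by bit.
- If $v_1<-\epsilon$, the first comparison reaches $L=0$, which is optimal and is unaffected by later flips.
- If $|v_1|\le\epsilon$, every action is $\epsilon$-optimal.

The cost is $O(n^5\log n)$ episodes.

For the lower bound, draw $x$ and $G$ uniformly and take $r_2=\mathbf 1_G$. Consider a blind learner with $N\le2^{n/2}/8$ episodes in total. Sampling states without replacement within $G$ and within its complement changes the law of the interaction by at most $N^2/2^n\le1/64$ in total variation.

In the modified process, each new state is uniform among the unused states, given the past, $x$, and the side from which it is drawn. The states therefore carry no information about $x$, and the first-phase actions are independent of $x$. The rewards that are read can be simulated from the numbers $L(a^t,x)$. By Lemma A.1, the success probability is at most $3/8+1/64<1/2$. □

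## B Proof of Theorem 5.1

For a fixed $P\in\mathcal P$, let $\mathbf P_g$ be the law of the full transcript of $\mathfrak A$, including its seed and output, when the reward is $g$. A noise run has law $\mathbf P_0$.

We first show that a noise run detects every reward of large span.

**Lemma B.1.** *Let $P\in\mathcal P$ and $g\in\mathcal R$ with $\mathrm{sp}_P(g)>2\epsilon$. Put $e_k=\mathbb E^{P,\pi_k}|g(\tau)|^2$ and $Y=\sum_{k\le T}e_k$. Then $\mathbf P_0(Y>1/36)\ge1/12$.*

*Proof.* No policy is $\epsilon$-optimal for both $g$ and $-g$, and replacing $g$ by $-g$ does not change $Y$. We may thus assume that the event $E$ that the output is not $\epsilon$-optimal for $g$ has $\mathbf P_0(E)\ge1/2$. Correctness gives $\mathbf P_g(E)\le1/3$.

Each $e_k$ is determined before episode $k$. Call episode $k$ *active* if $\sum_{j\le k}e_j\le1/36$. Let $\mathbf P'$ be the law of the run whose reward is $g$ in active episodes and $0$ in the others. By the chain rule,
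$$\mathrm{KL}(\mathbf P_0\|\mathbf P')=\frac12\mathbf E_0\sum_{k\text{ active}}|g(\tau_k)|^2=\frac12\mathbf E_0\sum_{k\text{ active}}e_k\le\frac1{72}.$$
Pinsker's inequality bounds the total variation between $\mathbf P_0$ and $\mathbf P'$ by $1/12$. The laws $\mathbf P'$ and $\mathbf P_g$ agree on subsets of $F=\{Y\le1/36\}$. Hence
$$\frac13\ge\mathbf P'(E\cap F)\ge\frac12-\mathbf P_0(F^c)-\frac1{12}.\qquad\square$$

The next lemma is the guessing bound of Hanneke & Wang (2025) and F. Chen et al. (2024).

**Lemma B.2.** *Let $P\in\mathcal P$, and let $g\in\mathcal R$ satisfy $|g(\tau)|\le b$ on feasible trajectories. The output of a noise run in $P$ is $\epsilon$-optimal for $(P,g)$ with probability at least $\frac49e^{-b^2T}$.*

*Proof.* Index the steps of the run by $t$, and let $g_t$ be the value of $g$ at step $t$. The likelihood ratio is $Z=d\mathbf P_g/d\mathbf P_0=\exp\sum_t(g_ty_t-g_t^2/2)$. Then
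$$Z^2=\exp\Big(\sum_t(2g_ty_t-2g_t^2)\Big)\exp\Big(\sum_tg_t^2\Big).$$
The first factor has $\mathbf P_0$-mean one, and the second is at most $e^{b^2T}$. For the event $E$ in the statement, Cauchy–Schwarz gives $4/9\le\mathbf P_g(E)^2\le e^{b^2T}\mathbf P_0(E)$. □

Lemma B.2 concerns one reward at a time. We need a single finite set of tests that works for all of $\mathcal R$, and we have assumed no bound on its covering numbers. The next proof uses convexity to pass to a Hilbert space, where uniform convergence does not depend on the dimension.

**Lemma B.3.** *Suppose that a law $\mu$ on feasible trajectories covers $P\in\mathcal P$. Then there are $w_1,\dots,w_M$ with $\|w_i\|_\mu\le\lambda$ such that*
$$g\in\mathcal R,\quad \mathrm{sp}_P(g)\ge8\epsilon\quad\Longrightarrow\quad\max_i\,\langle w_i,g\rangle_\mu>2\epsilon .$$

*Proof.* **Step 1: representing one comparison.** Let $\ell(g)=V_P^\pi(g)-V_P^{\pi'}(g)$ for two policies $\pi,\pi'$. We consider functions $w$ that vanish outside the support of $\mu$. The expression $\ell(g)-\langle w,g\rangle_\mu$ is affine in each of $w$ and $g$, and both range over compact convex sets in finite dimension. The minimax theorem and (2) give
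$$\min_{\|w\|_\mu\le\lambda}\ \max_{g\in\mathcal R}\big[\ell(g)-\langle w,g\rangle_\mu\big]=\max_{g\in\mathcal R}\big[\ell(g)-\lambda\|g\|_\mu\big]\le2\epsilon .$$
Let $w_\ell$ be the minimizer of least norm. Then $\langle w_\ell,g\rangle_\mu\ge\ell(g)-2\epsilon$ for all $g\in\mathcal R$.

**Step 2: a random comparison.** Let $\mathcal G=\{g\in\mathcal R:\mathrm{sp}_P(g)=8\epsilon\}$. Any $g\in\mathcal R$ of larger span can be scaled down into $\mathcal G$. It therefore suffices to prove the implication on $\mathcal G$, which we may assume is nonempty.

Draw $\pi,\pi'$ as the outputs of two independent noise runs in $P$, and set $w=w_\ell$. Fix $g\in\mathcal G$. By (1) and Lemma B.2, with probability at least $\gamma$ the policy $\pi$ is $\epsilon$-optimal for $g$ and $\pi'$ is $\epsilon$-optimal for $-g$. On that event $\ell(g)\ge6\epsilon$, so $\langle w,g\rangle_\mu\ge4\epsilon$. With $\varphi(u)=(u-2\epsilon)_+$, we obtain
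$$\mathbb E\,\varphi(\langle w,g\rangle_\mu)\ge2\epsilon\gamma\qquad\text{for every }g\in\mathcal G.\tag{3}$$

**Step 3: uniformity.** Draw $M$ independent copies $w_i$ of $w$. By (1), $\|g\|_\mu\le b$ on $\mathcal G$. Lemma C.3 and the choice of $M$ give
$$\mathbb E\sup_{g\in\mathcal G}\Big[\mathbb E\,\varphi(\langle w,g\rangle_\mu)-\frac1M\sum_i\varphi(\langle w_i,g\rangle_\mu)\Big]\le\frac{2\lambda b}{\sqrt M}<2\epsilon\gamma .$$
Fix a realization in which the supremum is below $2\epsilon\gamma$. By (3), for every $g\in\mathcal G$ some term $\varphi(\langle w_i,g\rangle_\mu)$ is positive. □

**Proof of Theorem 5.1.** Let $(P,r)$ be the true environment. The number of episodes is $\lceil1152\Lambda\rceil T+Jm$, which has the stated order.

**Step 1: the policy $q$ detects large spans.** By Lemmas C.2 and C.1, with probability at least $1-\delta/3$ the laws of a noise run in $P$ and in $\tilde P$ are within $\sqrt{2/1152}=1/24$ in total variation. Condition on an outcome of line 1 with this property. This fixes $q$. Let $\mu_{P'}$ be the trajectory law of $q$ under $P'\in\mathcal P$, so that $\mu=\mu_{\hat P}$.

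Let $g\in\mathcal R$ have $\mathrm{sp}_P(g)>2\epsilon$. The variable $Y$ of Lemma B.1, defined using the true $P$, is a function of the transcript. In a noise run simulated in $\tilde P$, it exceeds $1/36$ with probability at least $1/12-1/24=1/24$. By the definition of $q$, its mean in such a run is $T\|g\|_{\mu_P}^2$. Therefore
$$\|g\|_{\mu_P}\ge\frac1{\sqrt{864\,T}}\ge\frac1{30\sqrt T}.\tag{4}$$

**Step 2: $\mu$ covers $P$.** Call $P'$ *close* if $D(\mu_{P'},\mu_P)\le1/(128m)$. Since $J\ge128\Lambda$, Lemma C.2 shows that $\hat P$ is close with probability at least $1-\delta/3$. In that case, for every $g\in\mathcal R$, the triangle inequality gives
$$\|g\|_{\mu_P}-\|g\|_\mu\le B\,\big\|\sqrt{\mu_P}-\sqrt\mu\big\|_2=B\sqrt{2D(\mu,\mu_P)}\le\frac1{1024\sqrt T}.$$
Together with (4), every $g\in\mathcal R$ with $\mathrm{sp}_P(g)>2\epsilon$ has $\|g\|_\mu\ge1/(32\sqrt T)$.

Apply this to $tg\in\mathcal R$ and let $t$ decrease to $2\epsilon/\mathrm{sp}_P(g)$. We get $\mathrm{sp}_P(g)\le\lambda\|g\|_\mu$. Rewards of span at most $2\epsilon$ satisfy (2) trivially, so $\mu$ covers $P$.

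**Step 3: the moments are accurate.** Fix a close $P'$ and $w\in W(\mu_{P'})$. Suppose first that $\tau\sim\mu_{P'}$ and $y=r(\tau)+\xi$. Then $w(\tau)\cdot y$ has mean $\langle w,r\rangle_{\mu_{P'}}$ and second moment at most $(B^2+1)\lambda^2\le2B^2\lambda^2$. By Chebyshev's inequality, an average of $m$ copies misses this mean by more than $2\epsilon$ with probability at most
$$\frac{2B^2\lambda^2}{4\epsilon^2m}\le\frac18 .$$

The actual trajectories have law $\mu_P$. By Lemma C.1, this changes the law of one group by at most $\sqrt{2m/(128m)}=1/8$ in total variation. The groups thus miss independently, each with probability at most $1/4$. By Hoeffding's inequality, their median misses with probability at most $e^{-J/8}$.

There are at most $|\mathcal P|^2M$ pairs $(P',w)$, all fixed before line 3, and $|\mathcal P|^2Me^{-J/8}\le\delta/3$. Taking a union bound and then setting $P'=\hat P$, we conclude that with total probability at least $1-\delta$, the law $\mu$ covers $P$ and
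$$|z(w)-\langle w,r\rangle_\mu|\le2\epsilon\qquad\text{for all }w\in W(\mu).\tag{5}$$

**Step 4: conclusion.** The minimizer $\hat r$ also satisfies (5). By symmetry and convexity, $g=(\hat r-r)/2$ lies in $\mathcal R$. It satisfies $|\langle w,g\rangle_\mu|\le2\epsilon$ for all $w\in W(\mu)$. Since $W(\mu)$ contains the tests for $P$, Lemma B.3 gives $\mathrm{sp}_P(g)<8\epsilon$. □

**Proof of Corollary 5.2.** Part 1 follows from the definition of the span. For part 2, run $\mathfrak A$ in the environment for $T$ more episodes, feeding it $\hat r_h(s_h,a_h)$ plus fresh Gaussian noise. Since $\hat r\in\mathcal R$, it returns an $\epsilon$-optimal policy for $(P,\hat r)$ with conditional probability at least $2/3$.

For part 3, let $\hat V,\hat Q$ be the optimal value functions of $(\hat P,\hat r)$, and let $g_h=(P_h-\hat P_h)\hat V_{h+1}$. Telescoping gives, for every policy $\pi$,
$$V_P^\pi(\hat r)=\hat V_1(s_1)+V_P^\pi(g)-\mathbb E^{P,\pi}\sum_h\big(\hat V_h(s_h)-\hat Q_h(s_h,a_h)\big).$$
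The last sum is nonnegative and vanishes for the greedy policy. That policy is therefore $\mathrm{sp}_P(g)$-optimal for $(P,\hat r)$.

Applying (2) to $g/\kappa$ gives $\mathrm{sp}_P(g)\le2\kappa\epsilon+\lambda\|g\|_\mu$. Since $|\hat V|\le H$, Lemma C.1(1) gives
$$g_h(s,a)^2\le8H^2D\big(P_h(\cdot|s,a),\hat P_h(\cdot|s,a)\big).$$
Lemma C.1(3) then gives $\|g\|_\mu^2\le32H^3D(\mu,\mu_P)$. With $H^2J$ groups, the likelihood event in Step 2 yields $D(\mu,\mu_P)\le1/(2^{21}H^3T)$. Hence $\lambda\|g\|_\mu\le\epsilon$. Adding the $16\epsilon$ of Theorem 5.1 completes the proof. □

**Proof of Corollary 5.3.** Add an arm with reward $0$, whose pulls can be simulated. Run the given learner twice, and estimate the values of both outputs to within $\epsilon/2$, jointly with probability at least $8/9$. Return the best of these two policies and the new arm. This succeeds with probability at least $7/9$, so it is a $(T',2\epsilon)$-learner for the enlarged class, with $T'=O(d/\epsilon^2)$.

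Because of the new arm, $\max_a|g(a)|\le\mathrm{sp}(g)$. Thus (1) holds at accuracy $2\epsilon$ with $b=\min(1,16\epsilon)$. Theorem 5.1 with $B=1$ and $|\mathcal P|=1$ gives the result. □

## C Auxiliary Lemmas

**Lemma C.1.** *The squared Hellinger distance has the following standard properties.*

1. $\mathrm{TV}(\mu,\nu)\le\sqrt{2D(\mu,\nu)}$.
2. $D(\mu^{\otimes m},\nu^{\otimes m})\le mD(\mu,\nu)$.
3. *If $\mu,\mu'$ are the trajectory laws of one policy under $P,P'$, then for each $h<H$,*
$$\mathbb E_\mu\,D\big(P_h(\cdot|s_h,a_h),P'_h(\cdot|s_h,a_h)\big)\le4D(\mu,\mu').$$

*Proof.* Part 1 is Cauchy–Schwarz, and part 2 is $1-(1-D)^m\le mD$. For part 3, let $\nu,\nu'$ be the laws of $(s_h,a_h)$ under $\mu,\mu'$. The left side equals $D(\nu\otimes P_h,\nu\otimes P'_h)$. By data processing, both $D(\nu\otimes P_h,\nu'\otimes P'_h)$ and $D(\nu'\otimes P'_h,\nu\otimes P'_h)$ are at most $D(\mu,\mu')$. Apply the triangle inequality for $\sqrt D$. □

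**Lemma C.2.** *Let $\hat\nu$ maximize the likelihood of $n$ independent samples from $\nu$ over a family of at most $K$ laws that contains $\nu$. With probability at least $1-\eta$, $D(\hat\nu,\nu)\le\ln(K/\eta)/n$.*

*Proof.* For a fixed $\nu'$, the square root of its likelihood ratio against $\nu$ has mean $(1-D(\nu',\nu))^n$. By Markov's inequality, this ratio is at least one with probability at most $e^{-nD(\nu',\nu)}$. Take a union bound over the laws that violate the claimed inequality. □

**Lemma C.3.** *Let $w,w_1,\dots,w_M$ be independent and identically distributed vectors of norm at most $\lambda$ in a Euclidean space. Let $\mathcal G$ be a set of vectors of norm at most $b$, and let $\varphi$ be 1-Lipschitz. Then*
$$\mathbb E\sup_{g\in\mathcal G}\Big[\mathbb E\,\varphi(\langle w,g\rangle)-\frac1M\sum_{i}\varphi(\langle w_i,g\rangle)\Big]\le\frac{2\lambda b}{\sqrt M}.$$

*Proof.* Let $\sigma_i$ be independent uniform signs. Symmetrization and contraction (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9) bound the left side by
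$$\frac2M\,\mathbb E\sup_{g\in\mathcal G}\Big\langle\sum_i\sigma_iw_i,\ g\Big\rangle\le\frac{2b}M\Big(\mathbb E\Big\|\sum_i\sigma_iw_i\Big\|^2\Big)^{1/2}\le\frac{2\lambda b}{\sqrt M}.\qquad\square$$
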